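# Affine-Scaling Interior-Point Newton Methods for Regularized Problems with Pointwise Bounds: Quadratic Convergence and Optimal Order under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of an affine-scaling interior-point Newton method for minimization in function space under pointwise bounds. M. Ulbrich and S. Ulbrich proved superlinear convergence under strict complementarity, and an order below two under an additional growth condition. We keep their Newton equation, let the cut-off in the scaling function shrink with the residual, and repeat the smoothing step a fixed number of times. Our main results concern $L^2$-regularized problems whose gradient is a multiplication operator plus a smooth term that is Lipschitz from $L^q$ to $L^s$, $2\le q<s\le\infty$. Near a regular KKT-point the method converges superlinearly without strict complementarity. If the nondegenerate points within $\lambda$ of degeneracy have measure $O(\lambda^\gamma)$, the Q-order is at least $\min\{2,1+\beta^*\}$, where $\beta^*=\gamma(s-2)/(s+\gamma)$. In particular, for $s=\infty$ and $\gamma=1$ the convergence is quadratic for every $q$, with one linear solve per iteration. Conversely, on this class no deterministic method that uses one diagonally shifted linear solve and a bounded number of Hessian-vector products or gradients per iteration has an order above $1+\beta^*$. For $s=\infty$, the worst-case order of the standard semismooth Newton method is at most $1+\gamma/q$.

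**Key words.** Infinite-dimensional optimization, bound constraints, affine scaling, interior-point algorithms, quadratic convergence, degeneracy, semismooth Newton methods, lower bounds.

**AMS subject classifications.** 49M15, 65K05, 90C48, 90C51, 90C60

## 1. Introduction

This paper is about the local speed of Newton-like methods for the problem

$$
\text{(P)}\qquad \text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B:=\{u\in L^\infty:\ a\le u\le b\ \text{ a.e. on }\Omega\}.
$$

The set $\Omega\subset\mathbb R^n$ has Lebesgue measure $0<\mu(\Omega)<\infty$, and $L^p=L^p(\Omega)$. The bounds $a,b\in L^\infty$ satisfy $\nu:=\operatorname{ess\,inf}(b-a)>0$. We write $\mathcal B^\circ$ for the $L^\infty$-interior of $\mathcal B$. In regularized optimal control problems the gradient has the form

$$
g(u)=\alpha u+K(u),\qquad K:\mathcal B\subset L^q\to L^s\ \text{ Lipschitz},\qquad 2\le q<s\le\infty, \tag{1}
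$$

with a uniformly positive weight $\alpha$.

Affine-scaling Newton methods go back to Coleman and Li [4]. In finite dimensions, variants due to Heinkenschloss, Ulbrich, and Ulbrich [5] and to Kanzow and Klug [8] converge quadratically without strict complementarity. Ulbrich and Ulbrich [13] carried the method over to (P), using the smoothing step of Kelley and Sachs [9]. Their main result [13, Thm. 7.1, Cor. 7.2] gives superlinear convergence under strict complementarity. If the set on which complementarity holds with a margin of at most $\lambda$ has measure $O(\lambda^\gamma)$, it gives, for $s=\infty$, the order $1+\gamma/(q+\gamma)$. The authors expressed doubt that quadratic convergence can be attained in their general setting.

Semismooth Newton methods, developed in function space by Hintermüller, Ito, and Kunisch [6] and by M. Ulbrich [12], do not need strict complementarity for superlinear convergence. Orders of convergence under growth conditions were obtained in [12] and sharpened by Schiela [11]. For $q=2$, $s=\infty$, and the usual exponent $\gamma=1$, the order found in the literature is $3/2$; see [7, Rem. 3.4] and [14, Rem. 5.14]. Estimates of this type reach order two under the stronger hypothesis that $K'$ maps $L^1$ into $L^\infty$. SQP methods converge quadratically, as shown by Alt [1] and recently by Casas and Mateos [3], but each step requires the solution of a bound-constrained quadratic problem.

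We determine which order is possible with one *linear* equation per iteration. Consider the class (1), with $K'$ Lipschitz, at a KKT-point that satisfies a regularity condition and the growth condition with exponent $\gamma$. Put

$$
\beta^*:=\frac{\gamma(s-2)}{s+\gamma}\qquad(\beta^*:=\gamma\ \text{ if } s=\infty). \tag{2}
$$

Our method has Q-order at least $\min\{2,1+\beta^*\}$, whatever the value of $q$ (Theorem 6.5). The degenerate set may have positive measure. On the regularized class treated in [13, §8], our assumptions follow from theirs (Proposition 7.2). We also prove that no deterministic method with one linear solve per iteration, in the query model of §8, has an order above $1+\beta^*$ (Theorem 8.2). Our order is therefore optimal whenever $\beta^*\le1$. For $s=\infty$ the comparison is as follows.

| | order | $q=2,\ \gamma=1$ |
|---|---|---|
| Guarantee in [13] | $1+\gamma/(q+\gamma)$ | $4/3$ |
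| Semismooth Newton, worst case (Theorem 8.3) | at most $1+\gamma/q$ | at most $3/2$ |
| Guarantee here (Theorem 6.5) | $1+\min\{1,\gamma\}$ | $2$ |
| Any one-solve method, worst case (Theorem 8.2) | at most $1+\gamma$ | at most $2$ |

The convergence proof has two ingredients. First, a shrinking cut-off confines the first-order error of the Newton step to the nearly degenerate set. This error is then much smaller in $L^1$ than in $L^2$. Second, the symmetry of the Hessian allows us to exploit the weaker norm. By duality and interpolation, (1) already implies that a fixed number of smoothing steps leads from $L^{s'}$ to $L^s$, where $1/s+1/s'=1$.

Bounding the remainder by the measure of the nearly degenerate set is an idea from [11, 12, 13]. Chains of gains in integrability are a familiar tool and appear as a hypothesis in [3]. Our lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [10]; see Arjevani, Shamir, and Shiff [2] for smooth second-order methods. Here the oracle must also resist exact linear solves.

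Notation is fixed in §2 and the algorithm is stated in §3. We analyze one step in §4 and prove a convergence theorem with an abstract smoothing operator in §5. Regularized problems are treated in §6, and §7 gives sufficient conditions for the regularity assumption. The lower bounds follow in §8.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|_p$ for the norm of $L^p$, $\|\cdot\|_{p_1,p_2}$ for that of $\mathcal L(L^{p_1},L^{p_2})$, and $p'$ for the conjugate exponent. Further, $\langle u,w\rangle=\int_\Omega uw$, and $\chi_B$ is the characteristic function of $B$. Pointwise statements hold almost everywhere. The letter $C$ denotes constants that do not depend on the iterates or the iteration index.

For $0\le\varepsilon\le\nu/4$ let

$$
P_\varepsilon(w):=\max\{a+\varepsilon,\min\{b-\varepsilon,w\}\},\qquad P:=P_0 .
$$

Then

$$
|P_\varepsilon(w)-P(z)|\le|w-z|+\varepsilon. \tag{3}
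$$

We use the Riesz–Thorin theorem in the following form. If an operator has the norms $M_0$ and $M_1$ for two pairs of exponents, then its norm is at most $2M_0^{1-\xi}M_1^\xi$ for the pair whose reciprocals are the convex combination with weights $1-\xi$ and $\xi$.

**Assumption.**

**(A1)** $f$ is twice continuously Fréchet differentiable on an $L^\infty$-neighborhood of $\mathcal B$, and its gradient $g$ is continuously differentiable as a map into $L^1$.

The Hessian $\nabla^2f(u)=g'(u)\in\mathcal L(L^\infty,L^1)$ is then symmetric.

### 2.2. Optimality conditions and degeneracy

Throughout, $\bar u\in\mathcal B$ is a KKT-point and $\bar g:=g(\bar u)$. Thus $\bar u=a$ where $\bar g>0$, and $\bar u=b$ where $\bar g<0$. Equivalently, $\bar u=P(\bar u-\zeta\bar g)$ for one, and then for every, positive function $\zeta$. We put $\bar z:=\bar u-\bar g$ and $\ell(u):=\min\{u-a,b-u\}$.

The inactive, strongly active, and degenerate sets are

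$$
\bar I:=\{\ell(\bar u)>0\},\qquad \bar A_+:=\{\bar g\ne0\},\qquad \bar A_0:=\Omega\setminus(\bar I\cup\bar A_+).
$$

Strict complementarity means $\mu(\bar A_0)=0$. We do not assume it. Define

$$
\delta:=\begin{cases}\ell(\bar u)&\text{on }\bar I,\\ |\bar g|&\text{on }\bar A_+,\\ b-a&\text{on }\bar A_0,\end{cases}
\qquad\qquad \omega(\lambda):=\mu(\{\delta\le\lambda\}).
$$

Since $\delta>0$, we always have $\omega(\lambda)\to0$ as $\lambda\to0$. Orders above one will require the following.

**Assumption (Growth condition).**

**(G)** There are $\gamma,C_\omega>0$ with $\omega(\lambda)\le C_\omega\lambda^\gamma$ for all $\lambda>0$.

The condition (CS) of [13], with exponent $\bar q=\gamma$, is equivalent to (G) together with strict complementarity. The value $\gamma=1$ arises when $\delta$ grows at least linearly with the distance from a compact smooth interface; cf. [13, Rem. 5.10].

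## 3. A Newton-like step with shrinking cut-off

For $u\in\mathcal B^\circ$ and a cut-off $0<c\le\nu/2$, the scaling function and the Newton operator of [13] are

$$
d_c(u):=\begin{cases}\min\{|g(u)|,c\}&\text{if } -g(u)>u-a=\ell(u)\ \text{ or }\ g(u)>b-u=\ell(u),\\ \min\{\ell(u),c\}&\text{otherwise},\end{cases}
$$

$$
G_c(u):=d_c(u)\nabla^2f(u)+\chi_{\{d_c(u)<c\}}|g(u)|\,I .
$$

Note that $d_c(u)\ge\min\{\ell(u),c\}$. The affine-scaling Newton equation is

$$
G_c(u)(u^n-u)=-d_c(u)g(u). \tag{4}
$$

With a fixed cut-off, the second term of $G_c$ also acts at degenerate points and at inactive points near the bounds. There it is harmful: for the scalar problem of minimizing $u^2/2$ over $u\ge0$, the step (4) only halves a small $u$. We therefore restrict this term to a layer of width $2\varepsilon$. A projected gradient step first moves the apparently active points into the layer.

Let $S_k:\mathcal B^\circ\to\mathcal B$ be smoothing operators, to be specified below.

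**Algorithm 3.1 (Affine-scaling Newton algorithm with shrinking cut-off).**

1. Choose $u_0\in\mathcal B^\circ$.
2. For $k=0,1,2,\dots$
   - 2.1 Smooth: $v_k=S_k(u_k)$.
   - 2.2 Compute $\mathrm{res}_k=\|v_k-P(v_k-g(v_k))\|_1$. If $\mathrm{res}_k=0$, stop. Otherwise put $\varepsilon_k=\min\{\nu/4,\mathrm{res}_k^2\}$.
   - 2.3 Put $u_k^s=P_{\varepsilon_k}(v_k-g(v_k))$.
   - 2.4 Solve (4) with $u=u_k^s$ and $c=2\varepsilon_k$, and call the solution $u^n_{k+1}$.
   - 2.5 Transport back: $u_{k+1}=P_{\varepsilon_k}(u^n_{k+1})$.

The points $u_k$ and $u_k^s$ are interior, and $v_k$ is feasible.

## 4. Analysis of the Newton-like step

Fix $v\in\mathcal B$ and $0<\varepsilon\le\nu/4$. We abbreviate

$$
z:=v-g(v),\quad u:=P_\varepsilon(z),\quad d:=d_{2\varepsilon}(u),\quad \Lambda:=\chi_{\{d<2\varepsilon\}}\frac{|g(u)|}{d},\quad \theta:=\frac1{1+\Lambda}.
$$

Multiplication by the positive function $\theta/d$ turns (4), with $c=2\varepsilon$, into

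$$
H(u^n-u)=-\theta g(u),\qquad H=H(v,\varepsilon):=(1-\theta)I+\theta\nabla^2f(u).
$$

An equivalent form is

$$
H(u^n-\bar u)=R+\theta\big[\bar g-g(u)-\nabla^2f(u)(\bar u-u)\big],\qquad R:=(1-\theta)(u-\bar u)-\theta\bar g. \tag{5}
$$

The bracket is a Taylor remainder. We estimate $R$ in terms of

$$
E:=|z-\bar z|+|g(u)-\bar g| .
$$

**Lemma 4.1.** *Let* (A1) *hold. Then:*

i) *$\Lambda=0$ on $\bar I\cap\{\delta\ge E+2\varepsilon\}$.*

ii) *$|u-\bar u|=\varepsilon$ and $\Lambda\ge\delta/(2\varepsilon)$ on $\bar A_+\cap\{\delta>2E\}$.*

iii) *$|R|\le3\varepsilon+2E\chi_{\{\delta\le2E\}}$ on $\Omega$.*

*Proof.* Since $d\ge\min\{\ell(u),2\varepsilon\}$, we have $\Lambda=0$ wherever $\ell(u)\ge2\varepsilon$. On the set in i), $\bar z=\bar u$ and hence $a+2\varepsilon\le z\le b-2\varepsilon$. So $u=z$, and i) follows.

For ii) we may assume $\bar g>0$, the other sign being symmetric. Then $\bar u=a$, $\delta=\bar g$, and $\bar z=a-\delta$. From $E<\delta/2$ we obtain $z<a$ and $g(u)>\delta/2$. Hence $u=a+\varepsilon$, $d=\varepsilon$, and $\Lambda=g(u)/\varepsilon$.

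For iii), note that $|u-\bar u|\le E+\varepsilon$ by (3). On $\bar A_+$ the functions $u-\bar u$ and $\bar g$ have the same sign, so

$$
|R|\le\max\{|u-\bar u|,\theta\delta\}.
$$

If $\delta\le2E$, this is at most $2E+\varepsilon$. If $\delta>2E$, it is at most $2\varepsilon$ by ii).

Outside $\bar A_+$ we have $\bar z=\bar u$ and $R=(1-\theta)(u-\bar u)$. This vanishes unless $\ell(u)<2\varepsilon$. By symmetry assume $u<a+2\varepsilon$, which forces $z<a+2\varepsilon$. If $\bar u\le a+4\varepsilon$, then $|R|\le3\varepsilon$. Otherwise $\delta\le\bar u-a$, and

$$
E\ge\bar z-z>\bar u-a-2\varepsilon>\tfrac12(\bar u-a)\ge\tfrac12\delta .
$$

The bound $|R|\le E+\varepsilon$ then gives the assertion. □

For exponents $1\le t<s\le\infty$ and $e>0$ define

$$
\Phi(e):=\inf_{\lambda>0}\big(\omega(2\lambda)+(e/\lambda)^s\big)^{1/t-1/s}\quad(s<\infty),\qquad \Phi(e):=\omega(2e)^{1/t}\quad(s=\infty).
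$$

Put also

$$
\kappa:=\frac{s\gamma}{s+\gamma}\quad(\kappa:=\gamma\text{ if }s=\infty),\qquad \beta_t:=\kappa\Big(\frac1t-\frac1s\Big).
$$

**Lemma 4.2.** *If $\|E\|_s\le e$, then $\|E\chi_{\{\delta\le2E\}}\|_t\le\Phi(e)\,e$. The function $\Phi$ is nondecreasing, and $\Phi(e)\to0$ as $e\to0$. Under* (G), *$\Phi(e)\le Ce^{\beta_t}$.*

*Proof.* By Hölder's inequality the norm is at most $e\,\mu(\{\delta\le2E\})^{1/t-1/s}$. For $s=\infty$ the set lies in $\{\delta\le2e\}$, and all assertions follow.

For $s<\infty$ the set lies in $\{\delta\le2\lambda\}\cup\{E>\lambda\}$, and $\mu(\{E>\lambda\})\le(e/\lambda)^s$. This proves the estimate. Monotonicity is clear, and the choice $\lambda=\sqrt e$ shows that $\Phi(e)\to0$. Under (G), the choice $\lambda=e^{s/(s+\gamma)}$ makes both terms $O(e^\kappa)$. □

## 5. The convergence result

The following hypotheses parallel those of [13]. The exponent $t$ is allowed to be smaller than two.

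**Assumption.** There are $1\le t<s\le\infty$ and positive constants $L,\rho_H,C_H,\rho_S,L_S$ with the following properties.

**(A2)** $g(\mathcal B)\subset L^s$, and for all $u,w\in\mathcal B$

$$
\|g(w)-g(u)\|_s\le L\|w-u\|_s,\qquad \|g(w)-g(u)-\nabla^2f(u)(w-u)\|_t\le L\|w-u\|_s^2 .
$$

**(A3)** If $v\in\mathcal B$, $\|v-\bar u\|_s<\rho_H$, and $0<\varepsilon<\min\{\rho_H,\nu/4\}$, then $H(v,\varepsilon)$ extends to an invertible operator in $\mathcal L(L^t,L^t)$, and $\|H(v,\varepsilon)^{-1}\|_{t,t}\le C_H$.

**(S)** $\|S_k(u_k)-\bar u\|_s\le L_S\|u_k-\bar u\|_t$ whenever $\|u_k-\bar u\|_t<\rho_S$.

**Theorem 5.1.** *Let* (A1)–(A3) *and* (S) *hold at the KKT-point $\bar u$. There are $\rho,C>0$ such that Algorithm* 3.1 *is well defined for every $u_0\in\mathcal B^\circ$ with $\|u_0-\bar u\|_t<\rho$. Unless it stops at a KKT-point, the errors $e_k:=\|v_k-\bar u\|_s$ satisfy*

$$
e_k\le L_S\|u_k-\bar u\|_t,\qquad \|u_{k+1}-\bar u\|_t\le C\big(\Phi(Ce_k)+e_k\big)e_k . \tag{6}
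$$

*The sequences $(u_k)$ and $(v_k)$ converge Q-superlinearly to $\bar u$ in $L^t$ and $L^s$, respectively. If* (G) *holds, both have Q-order at least $1+\min\{1,\beta_t\}$.*

*Proof.* Let $\|u_k-\bar u\|_t<\rho\le\rho_S$. The first inequality in (6) is (S). Use the notation of §4 with $v=v_k$ and $\varepsilon=\varepsilon_k$.

By (A2), $\|z-\bar z\|_s\le(1+L)e_k$. Since $\bar u=P(\bar z)$, it follows that $\mathrm{res}_k\le Ce_k$ and $\varepsilon_k\le Ce_k^2$. Now (3) and (A2) give

$$
\|u_k^s-\bar u\|_s\le Ce_k,\qquad \|E\|_s\le Ce_k .
$$

If $\rho$ is small, (A3) applies, and (4) has a unique solution in $L^t$. From (5), (A2), and Lemmas 4.1 and 4.2 we obtain

$$
\|u^n_{k+1}-\bar u\|_t\le C_H\big(\|R\|_t+L\|u_k^s-\bar u\|_s^2\big)\le C\big(\varepsilon_k+\Phi(Ce_k)e_k+e_k^2\big).
$$

By (3), the back-transport adds at most $C\varepsilon_k$. This proves (6).

For sufficiently small $\rho$, (6) implies $\|u_{k+1}-\bar u\|_t\le\frac12\|u_k-\bar u\|_t$. The argument therefore applies for all $k$, and $u_k\to\bar u$. Inserting the first inequality of (6) into the second gives the recursion for $(u_k)$. Inserting the second into the first, with index $k+1$, gives the recursion for $(v_k)$. The rates follow from Lemma 4.2. □

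**Remark 5.2.** For $t=q$, conditions (A1), (A2), and (S) follow from their counterparts in [13], provided the exponent $r$ used there equals $s$. One only has to compose the smoothing operator with $P$. We do not treat $r<s$. Condition (A3) concerns the modified operator, and we derive it from the hypotheses of [13] only for regularized problems.

For $t=q$ and $s=\infty$, Theorem 5.1 removes strict complementarity and raises the order from $1+\gamma/(q+\gamma)$ to $1+\min\{1,\gamma/q\}$. Some gain of this kind was anticipated in [13, Rem. 5.15]. The further gain in the next section comes from replacing $q$ by $s'$.

## 6. Application to regularized problems

**Assumption.**

**(A2′)** $g(u)=\alpha u+K(u)$ with $\alpha\in L^\infty$, $\alpha\ge\alpha_0>0$. There are $2\le q<s\le\infty$ and $L_K>0$ such that $K(\mathcal B)\subset L^s$ and, for $u,w\in\mathcal B$ and $h\in L^\infty$,

$$
\|K(u)-K(w)\|_s\le L_K\|u-w\|_q,\qquad \|(K'(u)-K'(w))h\|_{s'}\le L_K\|u-w\|_s\|h\|_s .
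$$

This is implied by the assumption of the same name in [13, §8], where the last estimate is required in $L^q$. Put

$$
\sigma:=\frac1q-\frac1s,\qquad m:=\Big\lceil\frac{1-2/s}{\sigma}\Big\rceil,\qquad \frac1{p^+}:=\max\Big\{\frac1p-\sigma,\frac1s\Big\}\quad(s'\le p\le s).
$$

Applying $p\mapsto p^+$ to $s'$ a total of $m$ times gives $s$. If $q=2$, then $m=2$.

**Lemma 6.1.** *Let* (A1) *and* (A2′) *hold. Uniformly in $u,w\in\mathcal B$:*

i) *$\|K'(u)\|_{p,p^+}\le C$ and $\|K(u)-K(w)\|_{p^+}\le C\|u-w\|_p$ for $s'\le p\le s$.*

ii) *$\|\vartheta K'(u)\|_{2,2}\le C\|\vartheta\|_{1/\sigma}$ for $\vartheta\in L^\infty$.*

iii) *$\|K'(u)-K'(w)\|_{2,2}\le C\|u-w\|_s^{\xi}$ for some $\xi>0$.*

*Proof.* Let $u\in\mathcal B^\circ$ and $h\in L^\infty$. The difference quotients of $K$ in direction $h$ converge to $K'(u)h$ in $L^1$, and their $L^s$-norms are at most $L_K\|h\|_q$. Passing to an a.e. convergent subsequence gives

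$$
\|K'(u)h\|_s\le L_K\|h\|_q .
$$

The same limiting argument extends this to $u\in\mathcal B$, because $\mathcal B^\circ$ is $L^\infty$-dense in $\mathcal B$ and $K'$ is continuous.

The operator $K'(u)=\nabla^2f(u)-\alpha I$ is symmetric. Hence for $h,\phi\in L^\infty$

$$
|\langle K'(u)h,\phi\rangle|=|\langle h,K'(u)\phi\rangle|\le L_K\|h\|_{s'}\|\phi\|_q ,
$$

so that $\|K'(u)\|_{s',q'}\le L_K$. Since $1/s'-1/q'=1/q-1/s=\sigma$, the Riesz–Thorin theorem gives the first bound in i) for $s'\le p\le q$. For $p\ge q$ we have $p^+=s$ and use $L^p\subset L^q$. The second bound follows by integrating $K'$ along the segment from $w$ to $u$.

Because $s'<2\le q$, we have $1/2^+=1/2-\sigma$. Thus ii) follows from i) and Hölder's inequality.

For iii), let $1/p_0=(1+\sigma)/2$. Then $s'\le p_0<2$ and $p_0^+=p_0'$. The difference $D=K'(u)-K'(w)$ satisfies $\|D\|_{p_0,p_0'}\le C$ and $\|D\|_{s,s'}\le L_K\|u-w\|_s$. The pair $(2,2)$ lies strictly between these two pairs, and interpolation gives iii). □

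As in [9, 13], let $S(u):=P(-\alpha^{-1}K(u))$. This is a scaled projected gradient step, and $S(\bar u)=\bar u$.

**Lemma 6.2.** *Under* (A1) *and* (A2′), *conditions* (A2) *and* (S) *hold with $t=s'$ and $S_k=S^m$.*

*Proof.* The first estimate in (A2) follows from $L^s\subset L^q$. The second follows by integrating the estimate for $K'$ in (A2′). By Lemma 6.1,

$$
\|S(u)-\bar u\|_{p^+}\le\alpha_0^{-1}\|K(u)-K(\bar u)\|_{p^+}\le C\|u-\bar u\|_p .
$$

Applying this $m$ times, starting from $p=s'$, gives (S). □

It remains to invert the Newton operator in $L^{s'}$. The next lemma shows that the choice of the space is immaterial.

**Lemma 6.3.** *Let* (A1) *and* (A2′) *hold, and let $u\in\mathcal B$, $|\vartheta|\le1/\alpha_0$, and $p_1,p_2\in[s',s]$. If $I+\vartheta K'(u)$ has an inverse of norm at most $M$ on $L^{p_1}$, then it has an inverse of norm at most $C(1+M)$ on $L^{p_2}$.*

*Proof.* Put $X=-\vartheta K'(u)$. By Lemma 6.1, $X$ is uniformly bounded on $L^{p_2}$, and $\|X^m\|_{s',s}\le C$. With the middle inverse taken on $L^{p_1}$, the operator

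$$
\sum_{i=0}^{2m-1}X^i+X^m(I-X)^{-1}X^m
$$

is therefore bounded on $L^{p_2}$ by $C(1+M)$. Multiplying it by $I-X$ on either side gives $I$. □

Let $\Theta$ be the set of measurable $\vartheta$ with $0\le\vartheta\le1/\alpha$, $\vartheta=1/\alpha$ on $\bar I$, and $\vartheta=0$ on $\bar A_+$. Under strict complementarity, $\Theta$ has a single element.

**Assumption (Regularity).**

**(R)** The operators $I+\vartheta K'(\bar u)$, $\vartheta\in\Theta$, have uniformly bounded inverses on $L^2$.

**Lemma 6.4.** *Conditions* (A1), (A2′), *and* (R) *imply* (A3) *with $t=s'$.*

*Proof.* In the notation of §4,

$$
H=(1-\theta+\theta\alpha)\big(I+\vartheta K'(u)\big),\qquad \vartheta:=\frac1{\alpha+\Lambda}.
$$

The first factor lies between $\min\{1,\alpha_0\}$ and $\max\{1,\|\alpha\|_\infty\}$. By Lemma 6.3 it suffices to invert the second factor uniformly on $L^2$.

Let $\bar\vartheta\in\Theta$ agree with $\vartheta$ on $\bar A_0$, and let $\lambda\ge4\varepsilon$. Parts i) and ii) of Lemma 4.1 show that $|\vartheta-\bar\vartheta|\le2\varepsilon/\lambda$ on $\{\delta>\lambda,\ E\le\lambda/2\}$. The complement of this set has measure at most $\omega(\lambda)+2\|E\|_1/\lambda$. Consequently,

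$$
\|\vartheta-\bar\vartheta\|_{1/\sigma}\le C\varepsilon/\lambda+\alpha_0^{-1}\big(\omega(\lambda)+2\|E\|_1/\lambda\big)^\sigma .
$$

Moreover, $\|u-\bar u\|_s+\|E\|_s\le C(\|v-\bar u\|_s+\varepsilon)$ by (3) and (A2).

Choose first $\lambda$ and then $\rho_H$ small. By parts ii) and iii) of Lemma 6.1, the norm $\|\vartheta K'(u)-\bar\vartheta K'(\bar u)\|_{2,2}$ becomes as small as we wish, uniformly in $v$ and $\varepsilon$. The assertion follows from (R) and a Neumann series. □

We arrive at the main result.

**Theorem 6.5.** *Let* (A1), (A2′), *and* (R) *hold at the KKT-point $\bar u$. Run Algorithm* 3.1 *with $S_k=S^m$ from a point $u_0\in\mathcal B^\circ$ sufficiently close to $\bar u$ in $L^{s'}$. Each iteration requires one linear solve and $m+2$ gradient evaluations. Unless the algorithm stops at a KKT-point, the following hold.*

1) *$u_k\to\bar u$ in $L^{s'}$ and $v_k\to\bar u$ in $L^s$, both Q-superlinearly.*

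2) *Under* (G), *both sequences have Q-order at least $\min\{2,1+\beta^*\}$, with $\beta^*$ from* (2).

3) *If $s=\infty$ and* (G) *holds with $\gamma\ge1$, then*

$$
\|u_{k+1}-\bar u\|_1\le C\|u_k-\bar u\|_1^2,\qquad \|v_{k+1}-\bar u\|_\infty\le C\|v_k-\bar u\|_\infty^2 .
$$

*Proof.* By Lemmas 6.2 and 6.4, Theorem 5.1 applies with $t=s'$. For this exponent, $\beta_{s'}=\kappa(1-2/s)=\beta^*$. □

**Remark 6.6.** If $f$ is quadratic, the Taylor remainder in (5) vanishes. Replacing $\mathrm{res}_k^2$ by $\mathrm{res}_k^{1+\beta^*}$ in step 2.2 then gives the order $1+\beta^*$ also when $\beta^*>1$, by the same proof.

**Example 6.7.** Let $\Omega$ be a bounded domain, and let $y(u)\in H_0^1(\Omega)$ solve $-\Delta y=u$. For $y_d\in H_0^1(\Omega)\cap L^\infty$ and a constant $\alpha>0$ consider

$$
f(u)=\tfrac12\|\nabla(y(u)-y_d)\|_2^2+\tfrac\alpha2\|u\|_2^2 .
$$

Here $K(u)=y(u)-y_d$. The operator $K'=(-\Delta)^{-1}$ maps $L^q$ into $L^\infty$ for $q>n/2$, but it does not map $L^1$ into $L^\infty$ if $n\ge2$. Condition (R) holds by Proposition 7.1 below. If (G) holds with $\gamma=1$, the convergence is quadratic in every dimension.

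## 7. Sufficient conditions for regularity

Throughout this section we assume (A1) and (A2′).

**Proposition 7.1.** *The strong second-order sufficient condition implies* (R). *That is,* (R) *holds if there is $c_0\in(0,1]$ such that*

$$
\langle h,\nabla^2f(\bar u)h\rangle\ge c_0\|\sqrt\alpha\,h\|_2^2\qquad\text{for all } h\in L^2\text{ with } h=0\text{ on }\bar A_+ .
$$

*Proof.* For $\vartheta\in\Theta$ let $B=I+\sqrt\vartheta\,K'(\bar u)\sqrt\vartheta$. Given $y\in L^2$, the function $h=\sqrt\vartheta\,y$ vanishes on $\bar A_+$, and $\|\sqrt\alpha\,h\|_2\le\|y\|_2$. Hence

$$
\langle y,By\rangle\ge\|y\|_2^2-(1-c_0)\|\sqrt\alpha\,h\|_2^2\ge c_0\|y\|_2^2 .
$$

Thus $\|B^{-1}\|_{2,2}\le1/c_0$. The inverse of $I+\vartheta K'(\bar u)$ is $I-\sqrt\vartheta\,B^{-1}\sqrt\vartheta\,K'(\bar u)$, which is uniformly bounded. □

Now let $d$ and $G$ be defined as in §3, but with a fixed cut-off function $c$ satisfying $\operatorname{ess\,inf}c>0$. The regularity assumption of [13] requires that

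$$
\widehat H(u):=(|g(u)|+d(u))^{-1}G(u)
$$

have a uniformly bounded inverse on $L^q$ for all $u\in\mathcal B^\circ$ near $\bar u$ in $L^s$.

**Proposition 7.2.** *Strict complementarity and the regularity assumption of* [13] *imply* (R).

*Proof.* For large $i$ let $w_i=P_{1/i}(\bar u)$, $g_i=g(w_i)$, $d_i=d(w_i)$, and $\chi_i=\chi_{\{d_i<c\}}$. Then

$$
\widehat H(w_i)=\phi_i\big(I+\vartheta_iK'(w_i)\big),\qquad \phi_i=\frac{\chi_i|g_i|+\alpha d_i}{|g_i|+d_i},\qquad \vartheta_i=\frac{d_i}{\chi_i|g_i|+\alpha d_i}.
$$

Since $0<\phi_i\le\max\{1,\|\alpha\|_\infty\}$, the operators $I+\vartheta_iK'(w_i)$ have the uniformly bounded inverses $\widehat H(w_i)^{-1}\phi_i$ on $L^q$. By Lemma 6.3 they have uniformly bounded inverses on $L^2$.

Along a subsequence, $g_i\to\bar g$ almost everywhere. On $\bar I$ we have $g_i\to0$ and $d_i\ge\min\{\ell(\bar u),c\}>0$, so $\vartheta_i\to1/\alpha$. At almost every point of $\bar A_+$, the sign of $g_i$ eventually equals that of $\bar g$. Then $d_i=1/i<c$, so $\vartheta_i\to0$.

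By strict complementarity and dominated convergence, $\vartheta_i\to\chi_{\bar I}/\alpha$ in $L^{1/\sigma}$. Lemma 6.1 shows that $I+\vartheta_iK'(w_i)$ converges to $I+\alpha^{-1}\chi_{\bar I}K'(\bar u)$ in $\mathcal L(L^2,L^2)$. A norm limit of operators with uniformly bounded inverses is invertible. This is (R). □

## 8. Optimality of the order

### 8.1. The query model

Let $\Omega=(0,1)$, $a=0$, $b=2$, and

$$
f(u)=\tfrac12\|u\|_2^2+\tfrac12\langle u,Tu\rangle-\langle z^0,u\rangle,\qquad T=T^*,\quad\|T\|_{2,2}\le\tfrac12,\quad z^0\in L^\infty. \tag{7}
$$

This function is strongly convex and satisfies (A1) and (R) with $\alpha=1$. The solution of (P) is characterized by $\bar u=P(\bar z)$ with $\bar z=z^0-T\bar u$.

A *method* knows $z^0$ and learns about $T$ through queries. A query consists of a measurable $\theta$ with $|\theta|\le1$ and a function $r\in L^2$. The answer is

$$
x=(I+\theta T)^{-1}r\qquad\text{together with}\qquad Tx .
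$$

The $j$th query $(\theta_j,r_j)$, $j\ge1$, is an arbitrary deterministic function of $z^0$ and the earlier answers. We denote its answer by $(x_j,Tx_j)$.

A query with $\theta=0$ is a *product*. It supplies a function value, a gradient, or a Hessian-vector product. A general query is a *solve*. Solves include all systems with the operator $\nabla^2f+\Lambda I$ for a function $0\le\Lambda\le\infty$, and hence affine-scaling, barrier, and active-set steps. We fix a set $J\subset\{1,2,\dots\}$ and allow $\theta_j\ne0$ only for $j\in J$.

### 8.2. A resisting problem

We write $(y\otimes w)\phi:=\langle w,\phi\rangle y$. Let $\mu_j>0$ and $0<h_j\le\frac12$, $j\ge0$, be numbers with $\sum_j\mu_j\le1$. Choose disjoint intervals $\Omega_j\subset\Omega$ of length $\mu_j$, and put

$$
\tau_j:=\frac{8h_{j+1}}{h_j\mu_j}.
$$

**Lemma 8.1.** *Assume that $\tau_j(\mu_j\mu_{j+1})^{1/p}\le\frac18$ for all $j$ and some $p\in[2,\infty]$. For every method there is a problem* (7) *with*

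$$
T=\sum_{j\ge0}T_j,\qquad T_j=\pi_j\,w_j\otimes w_j-\tau_j\,(w_j\otimes y_{j+1}+y_{j+1}\otimes w_j), \tag{8}
$$

*where $|w_j|,|y_j|\le\chi_{\Omega_j}$ and $0\le\pi_j\le\tau_j^2\mu_{j+1}$, such that:*

i) *$\|T\|_{p',p}\le\frac12$ and $\|z^0-\bar z\|_\infty\le\sup_jh_j$.*

ii) *Strict complementarity holds, $\delta\ge h_j/2$ on $\Omega_j$ for $j\in J$, and $\delta\ge\frac12$ elsewhere.*

iii) *$\|x_j-\bar u\|_1\ge h_j\mu_j/8$ for all $j\ge1$.*

*Proof.* Each $\Omega_j$ will be split into four sets of equal measure. On these, $y_j$ takes the values $-1,-\frac12,\frac12,1$. For $j\in J$, the function $w_j$ takes the corresponding values $1,-1,-1,1$. For $j\notin J$ we put $w_j=y_j/5$. Finally, let

$$
\pi_j=\tau_j^2c_{j+1}\mu_{j+1},\qquad c_j=\tfrac5{16}\ \ (j\in J),\qquad c_j=\tfrac58\ \ (j\notin J).
$$

The first two steps are valid for every choice of the splittings.

*Step 1: the norm of $T$.* For $\phi,\psi\in L^{p'}$ let $A_j=\|\chi_{\Omega_j}\phi\|_{p'}$ and $B_j=\|\chi_{\Omega_j}\psi\|_{p'}$. We have $\pi_j\mu_j^{2/p}\le\tau_j^2(\mu_j\mu_{j+1})^{2/p}\le\frac1{64}$. Hölder's inequality therefore gives

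$$
|\langle T_j\phi,\psi\rangle|\le\tfrac1{64}A_jB_j+\tfrac18(A_jB_{j+1}+A_{j+1}B_j).
$$

Sum over $j$ and use $\|A\|_{\ell^2}\le\|A\|_{\ell^{p'}}\le\|\phi\|_{p'}$, and likewise for $B$. This shows $\|T\|_{p',p}\le\frac{17}{64}$, and hence $\|T\|_{2,2}\le\frac12$. The partial sums of (8) obey the same bounds.

*Step 2: the solution.* Fix any splitting of $\Omega_0$, and define

$$
z^0:=1-\sum_{j\in J}\chi_{\Omega_j}+h_0y_0,\qquad z^*:=z^0+\sum_{j\ge1}h_jy_j,\qquad u^*:=P(z^*).
$$

On $\Omega_j$ we have $u^*=h_j\max\{y_j,0\}$ if $j\in J$, and $u^*=1+h_jy_j$ otherwise. In both cases

$$
\langle w_j,u^*\rangle=h_j\mu_j/8,\qquad \langle y_j,u^*\rangle=c_jh_j\mu_j . \tag{9}
$$

By the definitions of $\tau_j$ and $\pi_j$, the multiples of $w_j$ in $T_ju^*$ cancel, and $T_ju^*=-h_{j+1}y_{j+1}$. Hence $z^0-Tu^*=z^*$. This means that $\bar u=u^*$ and $\bar z=z^*$, and i) and ii) follow.

*Step 3: choice of the splittings.* Suppose that $\Omega_0,\dots,\Omega_{j-1}$ have been split and that the method poses the query $(\theta_j,r_j)$. By Lyapunov's convexity theorem for nonatomic vector measures, $\Omega_j$ can be split into four sets such that each of the functions

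$$
1,\quad\theta_j,\quad r_1,\ \dots,\ r_j
$$

has the same integral over all four. The partial sum $T^{(j)}:=\sum_{i<j}T_i$ is now determined. We answer with $x_j=(I+\theta_jT^{(j)})^{-1}r_j$ and $T^{(j)}x_j$. Induction defines all the splittings.

*Step 4: the answers are those of $T$.* The four values of $y_i$ sum to zero, as do those of $w_i$. Hence

$$
\langle y_i,r_j\rangle=\langle w_i,r_j\rangle=0\qquad(i\ge j).
$$

Also $\langle w_jy_j,\theta_j\rangle=0$. Indeed, $\theta_j=0$ if $j\notin J$, and otherwise the values $-1,\frac12,-\frac12,1$ of $w_jy_j$ sum to zero.

The function $T^{(j)}x_j$ vanishes on $\Omega_i$ for $i>j$, and it is a constant multiple of $y_j$ on $\Omega_j$. Since $x_j=r_j-\theta_jT^{(j)}x_j$, we conclude that

$$
\langle w_i,x_j\rangle=\langle y_{i+1},x_j\rangle=0\qquad(i\ge j).
$$

Thus $Tx_j=T^{(j)}x_j$, so every answer is correct for $T$. Finally, (9) gives

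$$
\|x_j-\bar u\|_1\ge\langle w_j,\bar u-x_j\rangle=h_j\mu_j/8. \qquad\square
$$

### 8.3. Methods with one solve per iteration

A *one-solve method* is a method with $J=\{N,2N,\dots\}$ for some $N\ge2$, whose $k$th iterate is $u_k=r_{(k+1)N-1}$. Every deterministic algorithm with one solve and a bounded number of products per iteration takes this form after dummy queries are inserted. This includes Algorithm 3.1 with $S_k=S^m$.

**Theorem 8.2.** *Let $2<s\le\infty$, $\gamma>0$, and $\rho>0$, and let a one-solve method be given.*

1) *There is a strictly complementary problem* (7) *with $\|T\|_{s',s}\le\frac12$ and $\|z^0-\bar z\|_\infty\le\rho$ that satisfies* (G), *with $C_\omega$ depending only on $s$ and $\gamma$, and for which*

$$
\|u_k-\bar u\|_1\ge\exp\big(-C(1+\beta^*)^k\big)\qquad(k\ge1).
$$

2) *If* (G) *is not required, the problem can be chosen such that*

$$
\|u_k-\bar u\|_1\ge\exp\big(-Ck\log(k+2)\big)\qquad(k\ge1).
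$$

*These problems satisfy* (A1), (R), *and* (A2′) *for every $q\in[2,s)$. Hence no one-solve method has a Q- or R-order above $1+\beta^*$ on the class of Theorem* 6.5. *Without* (G), *none has an order above one.*

*Proof.* Starting from a small $\eta_0\in(0,1)$, define recursively

$$
\mu_j=\begin{cases}\eta_j^\kappa,&j\in J,\\[2pt] \dfrac1{(j+2)(j+3)},&j\notin J,\end{cases}\qquad h_j=\eta_j\mu_j^{-1/s},\qquad \eta_{j+1}=\frac{\eta_j\,\mu_j^{1-2/s}}{64}.
$$

Then $\tau_j(\mu_j\mu_{j+1})^{1/s}=\frac18$ and $\eta_{j+1}\le\eta_j/64$.

For $j\in J$ we have $h_j=\eta_j^{\kappa/\gamma}$, so $\mu_j=h_j^\gamma$. For $j\notin J$ we have $h_j\le(j+3)\eta_j\le3\eta_0$. If $\eta_0$ is small, then $\sup_jh_j\le\min\{\rho,\frac12\}$ and

$$
\sum_j\mu_j\le\frac12+\frac{\eta_0^\kappa}{1-64^{-\kappa}}\le1 .
$$

Thus Lemma 8.1 applies with $p=s$. For $\lambda<\frac12$, part ii) of the lemma gives

$$
\omega(\lambda)\le\sum_{j\in J,\ h_j\le2\lambda}\mu_j\le\frac{(2\lambda)^\gamma}{1-64^{-\kappa}} .
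$$

For $\lambda\ge\frac12$ the final bound is trivial. This proves (G).

Put $\Gamma_j=\log(1/\eta_j)$. Since $\kappa(1-2/s)=\beta^*$,

$$
\Gamma_{j+1}=(1+\beta^*)\Gamma_j+\log64\quad(j\in J),\qquad \Gamma_{j+1}\le\Gamma_j+\log64+2\log(j+3)\quad(j\notin J).
$$

Hence $\Gamma_{(k+1)N}\le(1+\beta^*)\Gamma_{kN}+C\log(k+2)$. Dividing by $(1+\beta^*)^{k+1}$ and summing gives $\Gamma_{kN}\le C(1+\beta^*)^k$.

The index $j=(k+1)N-1$ is not in $J$, so $u_k=x_j$. By part iii) of the lemma,

$$
\|u_k-\bar u\|_1\ge\frac{h_j\mu_j}{8}\ge\frac{\eta_{(k+1)N}}{8(j+2)(j+3)} .
$$

This proves 1).

For 2), take $\mu_j=1/((j+2)(j+3))$ for all $j$. The second recursion for $\Gamma_j$ then always applies, so $\Gamma_j\le Cj\log(j+2)$ for $j\ge1$. The last display gives the claim.

Finally, $\|T\|_{s',s}\le\frac12$ implies (A2′) for every $q\in[2,s)$. Convergence of order $p>1$ implies an error bound $C\exp(-c_1p^k)$ with $c_1>0$. This contradicts 1) if $p>1+\beta^*$, and it contradicts 2) for every $p>1$. □

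The method may start from $P(z^0)$, which is within $\rho$ of $\bar u$. The constants in (A2′), (R), and (G) do not depend on $\rho$. The obstruction is therefore local.

### 8.4. The semismooth Newton method

For (7), the semismooth Newton method applied to $u=P(z^0-Tu)$ is the primal-dual active set strategy [6]. Starting from $z_0=z^0$, it computes

$$
\theta_k=\chi_{\{0<z_{k-1}<2\}},\qquad (I+\theta_kT)x_k=\theta_kz^0+(1-\theta_k)P(z_{k-1}),\qquad z_k=z^0-Tx_k .
$$

Each iteration is a single query. The next result shows that the gap between this method and Algorithm 3.1 cannot be closed by a sharper analysis.

**Theorem 8.3.** *Let $2\le q<\infty$, $\gamma>0$, and $\rho>0$. There is a strictly complementary problem* (7) *that satisfies* (G), *$\|T\|_{q,\infty}\le\frac12$, and $\|z^0-\bar z\|_\infty\le\rho$, and on which the semismooth Newton iterates obey*

$$
\|x_k-\bar u\|_1\ge\exp\big(-C(1+\gamma/q)^k\big)\qquad(k\ge1).
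$$

*Proof.* Take $J=\{1,2,\dots\}$, a small $h_0$, and

$$
\mu_j=h_j^\gamma,\qquad h_{j+1}=h_j\mu_j^{1/q}/64 .
$$

Then $\tau_j=\mu_j^{-1/q'}/8$ and $\mu_{j+1}\le\mu_j$. Hence $\tau_j(\mu_j\mu_{j+1})^{1/2}\le\frac18$, and Lemma 8.1 applies with $p=2$. Condition (G) follows by summing a geometric series as before.

On $\Omega_j$, formula (8) and Hölder's inequality give

$$
|T\phi|\le\big(\tau_{j-1}\mu_{j-1}^{1/q'}+\tau_j\mu_{j+1}^{1/q'}+\pi_j\mu_j^{1/q'}\big)\|\phi\|_q\le\big(\tfrac18+\tfrac18+\tfrac1{64}\big)\|\phi\|_q ,
$$

where the first term is absent for $j=0$. Outside the intervals $\Omega_j$ we have $T\phi=0$. Thus $\|T\|_{q,\infty}\le\frac12$.

Finally, $\log(1/h_{j+1})=(1+\gamma/q)\log(1/h_j)+\log64$, so $\log(1/h_k)\le C(1+\gamma/q)^k$. The assertion follows from $\|x_k-\bar u\|_1\ge h_k^{1+\gamma}/8$. □

**Remark 8.4.** The paper [13] also assumes that $g$ is bounded in $L^\infty$ on $\mathcal B$, which we do not need. For $s=\infty$, the problems in Theorems 8.2 and 8.3 have this property. For $s<\infty$, our optimality statement refers to the class without it.

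## Conclusions

For regularized problems with a regular KKT-point and growth exponent $\gamma$, an affine-scaling interior-point method with one linear solve per iteration attains the Q-order $\min\{2,1+\beta^*\}$ without strict complementarity. This order is optimal among deterministic one-solve methods if $\beta^*\le1$. For quadratic objectives, the order $1+\beta^*$ is attainable and optimal in all cases.

For $s=\infty$, this settles the question of quadratic convergence raised in [13] on the regularized class. One solve per iteration suffices if $\gamma\ge1$, and it does not suffice in general if $\gamma<1$. We have not determined whether orders above two are possible for nonquadratic objectives when $\beta^*>1$. Globalization, inexact solves, and discretization are not treated here.
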